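# A Sharp Rank Threshold for Truncated Filtering of Time-Varying Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The data-consistent ensemble filter QPCA-EnDCF of Spence, Butler, and Dawson reads only $\kappa$ linear combinations of the whitened observations in each assimilation window. We determine when any filter with this restriction can be accurate independently of the state dimension $n$. The setting is a perfect, time-varying linear model that is fully observed in unit Gaussian noise and expands volumes by at most $e^h$ per window. The filter may be nonlinear, randomized, and adapted to past data, and it may know the model a fixed number of windows ahead. Its error is the long-time peak of the mean-squared error in the worst direction, maximized over models. The minimax error is bounded in $n$ if and only if $\kappa>2h$, and it then converges to $\max\{2h/(\kappa-2h),\,1-e^{-2h}\}$. It diverges at most logarithmically at $\kappa=2h$ and polynomially for $\kappa<2h$. If the retained directions are a deterministic function of the past and present dynamics, as in QPCA-EnDCF with a given initial ensemble, the best possible error has exact order $n^{2h/\kappa}$ at every rank. The optimal limit for $\kappa>2h$ is approached by sampling principal directions at random instead of keeping the leading ones.

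## 1. Introduction

### 1.1. Rank-Restricted Data Assimilation

Spence, Butler, and Dawson [1] regularize an ensemble filter by projecting the whitened forecast–observation mismatch onto its $\kappa$ leading empirical principal directions. Their method, QPCA-EnDCF, is deterministic given the forecast ensemble and the data. Its bias–variance theory concerns one window and an independently sampled ensemble. In their cycled experiments with $\kappa=1$, the error levels off as the ensemble grows, and they leave the scaling and adaptive selection of $\kappa$ open.

Cycling changes the role of truncation. An error component discarded in one window returns in the next, possibly amplified, and competes with all other components for the same $\kappa$ corrections. Larger ensembles and better gains do not remove this competition. We ask how accurate a filter can be when everything in QPCA-EnDCF may be redesigned except the number of directions in which the data are read.

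### 1.2. Adaptive Observations and a Scheduling Perspective

Observed directions have long been chosen from ensemble spread [2] or from singular vectors of the coming forecast [3]. Law, Sanz-Alonso, Shukla, and Stuart [4] ask how small the rank of an adaptive observation operator can be. They find numerically that it can be well below the number of positive Lyapunov exponents, and their Remark 5.1 raises the possibility of looking one window ahead. Low-dimensional projections of the data also underlie computation-aware Kalman filtering [5].

Recent accuracy theorems provide sufficient conditions. Those in [6,7] use a fixed observation operator with a squeezing or detectability property. Those in [8] allow randomly chosen observed components under a coverage assumption. On the side of necessity, data-rate theorems require the information rate to be at least the logarithmic volume expansion [9,10]. They impose no minimal rank, because a single real measurement can carry arbitrarily much information when its forecast variance is large.

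We use ideas from two other lines of work. The first is filtering with random observations. A scalar mode with multiplier $s>1$ has critical observation probability $1-s^{-2}$ [11], and random sensor schedules can be analyzed through a deterministic bound on the expected covariance [12]. Our filter for $\kappa>2h$ applies this technique in a moving basis.

The second is the cup game, in which an adversary distributes water among $n$ cups and a player empties one cup per round. The deterministic value is of order $\log n$, by the harmonic-sum argument of Dietz and Sleator [13] and the standard adversary that refills only untouched cups. Lemma B.3 and the lower bound in Theorem 4.2 transfer these two arguments to logarithms of covariance eigenvalues. In the scalar game, a randomized player with a slight speed advantage keeps the fullest cup bounded in probability, independently of $n$, if the adversary cannot see the random choices [14]. Our main lower bound shows that no such improvement is possible for covariance matrices when $\kappa\le2h$.

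### 1.3. Main Contributions

For the linear model of Section 2, let $\theta=2h/\kappa$. The table gives the minimax worst-direction error as $n\to\infty$, with $h$, $\kappa$, and the look-ahead fixed.

| Rank | All rank-$\kappa$ filters | Deterministic directions, no look-ahead |
|---|---|---|
| $\kappa>2h$ | tends to $\max\{2h/(\kappa-2h),\,1-e^{-2h}\}$ | $\Theta(n^\theta)$ |
| $\kappa=2h$ | between $(\log n)^{1/2-o(1)}$ and $O(\log n)$ | $\Theta(n)$ |
| $\kappa<2h$ | between $n^{\gamma(\theta)-o(1)}$ and $O(n^{\min\{\theta,4(\theta-1)\}})$ | $\Theta(n^\theta)$ |

The exponent $\gamma(\theta)$ is explicit and positive for $\theta>1$, and $\gamma(\theta)/\theta\to1$ as $\theta\to\infty$. The central step is the lower bound in the middle column. It concentrates the instability on a chain of nested random subspaces, and the resulting model does not react to the data or to the random choices of the filter. To our knowledge, neither the threshold nor the limiting value was previously known. The growth rates at and below the threshold are determined only up to the gaps shown.

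### 1.4. Outline

Section 2 defines the models and filters. Section 3 constructs the randomized update, Section 4 states the results, and Section 5 discusses their scope. The appendices contain the cited inequalities and the proofs.

## 2. Rank-Restricted Filtering Framework

### 2.1. Dynamical Model and Whitened Observations

For windows $w\ge1$, the state and observation in $\mathbb R^n$ satisfy
$$
x_w=M_wx_{w-1},\qquad z_w=x_w+\eta_w, \tag{1}
$$
where $x_0,\eta_1,\eta_2,\dots$ are independent $\mathcal N(0,I)$ vectors.

**Definition 2.1 (Admissible models).** For $h>0$, the class $\mathfrak M_n(h)$ consists of all sequences of invertible $n\times n$ matrices whose singular values satisfy
$$
\sum_{i=1}^n\log^+s_i(M_w)\le h\qquad\text{for every }w.
$$

Equivalently, no volume of any dimension grows by more than $e^h$ in one window.

**Remark 2.1.** Equation (1) is the linear case of the setting of [1] with window length $L=1$ and $H=R=I$. A longer tangent-linear window with an injective stacked operator has the same form. Factor $R_L^{-1/2}H_L=OF$, where $O$ has orthonormal columns and $F$ is invertible. Then $O^\top R_L^{-1/2}z_w$ observes $Fx_{w,0}$ in unit noise, and both $h$ and the error are measured in this variable.

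### 2.2. Filters and Minimax Error

**Definition 2.2 (Rank-$\kappa$ filter).** Fix integers $\kappa\ge1$ and $T\ge0$. A rank-$\kappa$ filter with look-ahead $T$ has a random seed independent of the state and the noise. In window $w$, it chooses an orthogonal projector $\Pi_w$ of rank at most $\kappa$ as a measurable function of the seed, of $M_1,\dots,M_{w+T}$, and of $y_1,\dots,y_{w-1}$. It then receives
$$
y_w=\Pi_wz_w
$$
and returns an estimate $\hat x_w$ that is a measurable function of all these quantities. The filter has *deterministic directions* if $T=0$ and $\Pi_w$ depends only on $M_1,\dots,M_w$.

Write $e_w=\hat x_w-x_w$. The spectral norm $\|\mathbb E[e_we_w^\top]\|$ is the largest mean-squared error of a linear quantity of interest of unit norm. The expectation is over the state, the noise, and the seed. Define
$$
\mathcal E_n=\inf_{\text{filters}}\ \sup_{(M_w)\in\mathfrak M_n(h)}\ \limsup_{w\to\infty}\ \bigl\|\mathbb E[e_we_w^\top]\bigr\|,
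$$
and let $\mathcal E_n^{\det}$ be the same infimum over filters with deterministic directions.

### 2.3. QPCA-EnDCF as a Rank-Restricted Filter

For (1), QPCA-EnDCF maps the forecast ensemble $X$ to
$$
X^\ast=X-K_{\rm DC}\widehat\Pi_\kappa\,(X-z_w\mathbf 1^\top),
$$
where the gain $K_{\rm DC}$ and the projector $\widehat\Pi_\kappa$ are computed from the forecast anomalies. The data enter only through $\widehat\Pi_\kappa z_w$, so this is a rank-$\kappa$ filter.

Centering the update removes $z_w$, so the anomalies evolve independently of the data. Given an initial ensemble of any size and a rule for breaking ties, the method therefore has deterministic directions. This remains true with fixed inflation, with a tapered or stabilized gain, and with any other deterministic anomaly update that ignores the data. Random initial ensembles, random inflation, and ranks $\kappa_w\le\kappa$ chosen from past data are covered by the general class in Definition 2.2.

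## 3. Randomized Spectral Truncation

The filters used for the upper bounds carry an estimate $\hat x_w$ and a positive definite matrix $B_w$ that depends only on $M_1,\dots,M_w$. They start from $\hat x_0=0$ and $B_0\succeq I$, and they use no look-ahead.

**Stage 1: Forecasting the covariance bound.** Compute the spectral decomposition
$$
M_wB_{w-1}M_w^\top=\sum_{i=1}^nb_iv_iv_i^\top,\qquad b_1\ge\dots\ge b_n>0.
$$

**Stage 2: Sampling the retained directions.** Choose targets $0<b_i^\ast\le b_i$ and probabilities $\pi_i$ such that
$$
\Bigl(1-\frac{b_i^\ast}{b_i}\Bigr)\Bigl(1+\frac1{b_i}\Bigr)\le\pi_i\le1,\qquad \sum_i\pi_i\le\kappa. \tag{2}
$$
The left side is at most one exactly when $b_i^\ast\ge b_i/(1+b_i)$. Draw an index set $\mathcal I$ by systematic sampling [15]. That is, lay half-open intervals of lengths $\pi_i$ end to end in $[0,\kappa)$, draw a fresh uniform $U\in[0,1)$, and select the intervals that meet $U+\{0,\dots,\kappa-1\}$. Then $|\mathcal I|\le\kappa$ and $\mathbb P(i\in\mathcal I)=\pi_i$.

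**Stage 3: Applying the correction.** Set
$$
\hat x_w=M_w\hat x_{w-1}+G_w(z_w-M_w\hat x_{w-1}),\qquad G_w=\sum_{i\in\mathcal I}\frac{b_i}{1+b_i}v_iv_i^\top,
$$
and choose $B_w\succeq\sum_ib_i^\ast v_iv_i^\top$.

Lemma B.1 shows that $\mathbb E[e_we_w^\top]\preceq B_w$. To see where $2h$ enters, try to maintain $B_w=cI$. Then $b_i=c\,s_i(M_w)^2$, and the probabilities required by (2) sum to at most $2h(1+1/c)$. This fits within the budget $\kappa$ when $\kappa>2h$ and $c\ge2h/(\kappa-2h)$.

## 4. The Rank Threshold

### 4.1. Arbitrary Rank-Restricted Filters

For $\tau\ge0$, $0<\beta<1$, and $0<\zeta<\sqrt{1-\beta}$, let
$$
\chi(\tau,\beta,\zeta)=1+\left(\frac{\sqrt\tau+\zeta}{\sqrt{1-\beta}-\zeta}\right)^2,
\qquad
\gamma(\theta)=\sup_{\beta,\zeta}\frac{\theta\beta-\log\chi(\beta,\beta,\zeta)}{2\log(1/\zeta)}. \tag{3}
$$

**Theorem 4.1 (Threshold and minimax value).** Fix $h>0$, $\kappa\ge1$, and $T\ge0$, and put $\theta=2h/\kappa$. Constants $C$ depend only on these parameters.

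(i) If $\kappa>2h$, then
$$
\sup_n\mathcal E_n=\lim_{n\to\infty}\mathcal E_n=c_\ast(h):=\max\Bigl\{\frac{2h}{\kappa-2h},\ 1-e^{-2h}\Bigr\}.
$$

(ii) If $\kappa=2h$, then for all large $n$,
$$
\frac{\sqrt{\log n}}{C\log\log n}\le\mathcal E_n\le2e\,(2+\log n).
$$

(iii) If $\kappa<2h$, then $\gamma(\theta)>0$ and, as $n\to\infty$,
$$
n^{\gamma(\theta)-o(1)}\le\mathcal E_n\le C\,n^{\min\{\theta,\,4(\theta-1)\}}.
$$
This lower bound already holds for symmetric models with $M_w\succeq I$ and $\det M_w=e^h$. Moreover, $\gamma(\theta)/\theta\to1$ as $\theta\to\infty$.

The idea of the lower bound, which is proved in Appendix D, is as follows. Expand a subspace of dimension $j$ uniformly for about $\beta j/\kappa$ windows. Variances in it grow by $e^{\theta\beta}$, while the filter can read at most a fraction $\beta$ of its directions. Now move the instability to a much smaller random subspace. Every direction of that subspace retains about a fraction $1-\beta$ of the amplified variance, or more, whichever directions were read. The net factor $e^{\theta\beta}(1-\beta)$ exceeds one for some $\beta$ exactly when $\theta>1$, and the step can be repeated on the order of $\log n$ times. Accounting for observation noise gives the value $2h/(\kappa-2h)$ in (i).

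**Corollary 4.1 (Error per component).** If $\kappa\le h/4$, the minimax value of $\limsup_w n^{-1}\mathbb E\|e_w\|^2$ also tends to infinity with $n$.

*Proof.* Here $\theta\ge8$. Taking $\beta=0.7$ and $\zeta=0.3$ in (3) gives $\chi<22.1$ and $\gamma(\theta)>1.03$. Now use $\mathbb E\|e_w\|^2\ge\|\mathbb E[e_we_w^\top]\|$. ∎

### 4.2. Deterministic Directions

**Theorem 4.2 (Exact order without randomization).** For $h>0$, $\kappa\ge1$, $\theta=2h/\kappa$, and $n>\max\{1,2h\}$,
$$
\frac\theta4\Bigl(\frac n{4\kappa}\Bigr)^\theta\le\mathcal E_n^{\det}\le(en)^\theta.
$$

The lower bound applies to QPCA-EnDCF with a given initial ensemble and to all its deterministic modifications in Section 2.3. At a fixed rank, none of them has a guarantee over $\mathfrak M_n(h)$ that is independent of the dimension. When $\kappa>2h$, randomizing the directions improves on all of them by a factor of order at least $n^\theta$.

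### 4.3. Adaptive Rank

Theorem 4.1 already allows the rank to adapt below a cap $\kappa$. The conclusion changes if only the average rank is limited.

**Proposition 4.1 (Average rank budget).** For every real $\bar\kappa>0$, there is a deterministic filter without a rank cap such that, for all $n$, all models in $\mathfrak M_n(h)$, and all $w$,
$$
\sum_{k\le w}\operatorname{rank}\Pi_k\le\bar\kappa w
\qquad\text{and}\qquad
\mathbb E[e_we_w^\top]\preceq e^{2h/\bar\kappa}I.
$$

The adaptive selection suggested in [1] can therefore remove the dependence on dimension at any positive average cost. By Theorem 4.1, it can do so only if ranks above $2h$ are permitted in some windows.

## 5. Conclusions

For fully observed, time-varying linear models, a cap on the truncation rank is compatible with dimension-free accuracy exactly when it exceeds twice the logarithmic volume expansion per window. Above this threshold, random sampling of principal directions is asymptotically minimax. Nonlinear estimators, data-dependent directions, and a fixed amount of look-ahead change neither the threshold nor the limiting error.

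These are worst-case statements about the long-time peak error. They do not determine the time-averaged error or the behavior of a particular nonlinear model such as Lorenz–96. The lower bounds hold at every ensemble size, whereas the upper bounds use an $n\times n$ covariance bound. The exact growth rates for $\kappa\le2h$ and the case of unlimited look-ahead remain open.

## Appendix A. Notation and Cited Inequalities

We write $X[S]$ for the compression of a symmetric matrix $X$ to a subspace $S$, and $\operatorname{cond}X=\|X\|\|X^{-1}\|$. We also set $\varphi(x)=x/(1+x)$ and $\mathcal H_j=\sum_{i\le j}1/i$. Eigenvalues and singular values are listed in decreasing order.

Horn's inequality [16, Theorem 3.3.4] states that square matrices satisfy
$$
\prod_{i\le l}s_i(XY)\le\prod_{i\le l}s_i(X)\,s_i(Y)\qquad\text{for every }l. \tag{A.1}
$$

Let $\Gamma$ be a $p\times r$ matrix of independent standard normal entries, let $A$ be a fixed matrix with $\|A\|\le1$, and let $\xi\ge0$. Then
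$$
\mathbb P\bigl(\|A\Gamma\|>\|A\|_F+\sqrt r+\xi\bigr)\le e^{-\xi^2/2}, \tag{A.2}
$$
$$
\mathbb P\bigl(s_r(\Gamma)<\sqrt p-\sqrt r-\xi\bigr)\le e^{-\xi^2/2}\qquad(p\ge r). \tag{A.3}
$$
See [17, Propositions 10.1 and 10.3] and [18, Theorem II.13], respectively.

## Appendix B. Upper Bounds

### B.1. The Covariance Bound and the Level Rule

**Lemma B.1 (Validity of the covariance bound).** The filter of Section 3 satisfies $\mathbb E[e_we_w^\top]\preceq B_w$ for all $w$.

*Proof.* The claim holds at $w=0$. We have $e_w=(I-G_w)M_we_{w-1}+G_w\eta_w$, where $G_w$, $e_{w-1}$, and $\eta_w$ are independent. By induction,
$$
\mathbb E[e_we_w^\top]\preceq\mathbb E\bigl[(I-G_w)M_wB_{w-1}M_w^\top(I-G_w)+G_w^2\bigr]
=\sum_i\Bigl(b_i-\frac{\pi_ib_i^2}{1+b_i}\Bigr)v_iv_i^\top.
$$
By (2), the $i$th coefficient is at most $b_i^\ast$. ∎

**Lemma B.2 (Level rule).** If $\kappa>2h$, then $\mathcal E_n\le c_\ast(h)$ for every $n$.

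*Proof.* Fix $h<h'<\kappa/2$ and put $\delta=2(h'-h)/n$. Define
$$
c_0=\max\{1,c_\ast(h')\},\qquad c_w=\max\{c_\ast(h'),e^{-\delta}c_{w-1}\}.
$$
Take $B_w=c_wI$ and $b_i^\ast=\min\{b_i,c_w\}$, and let $\pi_i$ equal the left side of (2). Since $b_i=c_{w-1}s_i(M_w)^2$,
$$
\sum_i\log^+(b_i/c_w)\le2h+n\delta=2h'.
$$
If $b_i>c_w$, this gives $1-c_w/b_i\le1-e^{-2h'}\le c_w$. That inequality rearranges to $c_w\ge b_i/(1+b_i)$, so $\pi_i\le1$. Using $1-1/x\le\log x$, we also obtain
$$
\sum_i\pi_i\le2h'(1+1/c_w)\le\kappa.
$$
Thus (2) holds. Since $c_w=c_\ast(h')$ for large $w$, Lemma B.1 gives $\mathcal E_n\le c_\ast(h')$. Let $h'\downarrow h$. ∎

### B.2. The Greedy Rule

Fix $c\ge1$ and call $\log^+(\lambda/c)$ the *height* of an eigenvalue $\lambda$. Let $Y_j(B)$ be the sum of the $j$ largest heights of $B$. Since $Y_j(B)=\max_{0\le l\le j}\sum_{i\le l}\log(\lambda_i(B)/c)$, applying (A.1) to $M_wB^{1/2}$ gives
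$$
Y_j(M_wBM_w^\top)\le Y_j(B)+2h. \tag{B.1}
$$

Fix an integer $k\ge1$ and put $u=2h/k$. Starting from the heights of the $b_i$, repeat the following *cut* up to $k$ times: if the largest current height is at least $u$, lower it by $u$. Ties go to the smallest index. If index $i$ is cut $m_i$ times, set $b_i^\ast=e^{-m_iu}b_i$. Take $B_0=I$ and $B_w=\sum_ib_i^\ast v_iv_i^\top$.

**Lemma B.3 (Harmonic bound).** This rule gives $\|B_w\|\le c\,e^{u\mathcal H_n}$ for all $w$. Condition (2) can be met if
$$
k(1-e^{-u})(1+1/c)\le\kappa. \tag{B.2}
$$
If $k=\kappa$, it can be met with deterministic directions for every $c\ge1$.

*Proof.* Put $\alpha_j=u(1+\mathcal H_n-\mathcal H_j)$. We show by induction on $w$ that $Y_j(B_w)\le j\alpha_j$ for every $j$. Initially all heights vanish. If a window has fewer than $k$ cuts, all final heights are below $u\le\alpha_j$.

Suppose instead that all $k$ cuts are made. Choose $j$ indices with the largest final heights, let $\bar y$ be their mean height, and let $m$ be the number of other indices that were cut. Each cut index was highest just before its last cut, so its final height is at least $\bar y-u$. These $j+m$ indices lost $ku=2h$ in total. By (B.1) and the induction hypothesis,
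$$
(j+m)\bar y-mu\le(j+m)\alpha_{j+m}.
$$
Since $m/(j+m)\le\mathcal H_{j+m}-\mathcal H_j$, we obtain $\bar y\le\alpha_j$. The case $j=1$ is the stated bound.

A cut index has $b_i\ge b_i^\ast\ge c\ge1$. The left side of (2) is therefore at most one and at most $m_i(1-e^{-u})(1+1/c)$. It vanishes for uncut indices, so (B.2) suffices. If $k=\kappa$, only the first $\kappa$ indices can be cut. We may then take $\pi_i=1$ for $i\le\kappa$ and $\pi_i=0$ otherwise. ∎

*Proof of the remaining upper bounds in Theorems 4.1 and 4.2.* Taking $k=\kappa$ and $c=1$ gives $\mathcal E_n\le\mathcal E_n^{\det}\le(en)^\theta$. For the other bounds, the inequality $1-e^{-u}\le u/(1+u/2)$ gives
$$
k(1-e^{-u})\le\frac{2h}{1+u/2}. \tag{B.3}
$$

If $\kappa=2h$, take $k=\kappa\lceil\mathcal H_n\rceil$ and $c=2/u=2\lceil\mathcal H_n\rceil$. Then (B.3) implies (B.2), and $\mathcal E_n\le2e\lceil\mathcal H_n\rceil$.

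If $\kappa<2h$, let $k$ be the largest integer with $k(1-e^{-2h/k})<\kappa$. It exists because the inequality holds at $k=\kappa$ and its left side tends to $2h$. Condition (B.2) holds for some $c$ independent of $n$. By maximality and (B.3) applied to $k+1$, we have $2h/(k+1)\le2(\theta-1)$. Hence $u\le4(\theta-1)$ and $\mathcal E_n\le c\,(en)^{4(\theta-1)}$. ∎

*Proof of Proposition 4.1.* Start from $B_0=I$. Retain, with probability one, exactly the indices with $b_i>e^{2h/\bar\kappa}$. Set $b_i^\ast=1$ for these and $b_i^\ast=b_i$ for the others, and let $B_w=\sum_ib_i^\ast v_iv_i^\top$. The proof of Lemma B.1 does not use the rank cap, so the error bound follows. With $c=1$, the nonnegative quantity $Y_n(B_w)$ starts at zero. It rises by at most $2h$ in each forecast and falls by more than $2h/\bar\kappa$ for each retained index. This gives the rank bound. ∎

## Appendix C. Concentration and Posterior Covariance Estimates

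### C.1. Compression to a Random Subspace

**Lemma C.1 (Random compression).** Let $\tau,\beta,\zeta$ be as in (3) and let $\xi\ge0$. Let $D$ be a symmetric $j\times j$ matrix with
$$
0\preceq D\preceq I,\qquad \operatorname{rank}D\le\beta j,\qquad \sqrt{\operatorname{tr}D}\le\sqrt{\tau j}+\xi.
$$
Let $S$ be a uniformly random subspace of dimension $r$, where $\sqrt r+2\xi\le\zeta\sqrt j$. With probability at least $1-2e^{-\xi^2/2}$,
$$
(I-D)[S]\succeq\chi(\tau,\beta,\zeta)^{-1}I.
$$

*Proof.* Realize $S$ as the range of a $j\times r$ Gaussian matrix $\Gamma$. Let the columns of $V$ be an orthonormal basis of $\ker D$, whose dimension is at least $(1-\beta)j>r$. By (A.2) and (A.3), with the stated probability,
$$
\|D^{1/2}\Gamma\|\le(\sqrt\tau+\zeta)\sqrt j,\qquad s_r(V^\top\Gamma)\ge(\sqrt{1-\beta}-\zeta)\sqrt j.
$$
On this event, every $v\in S$ satisfies
$$
v^\top Dv\le(\chi-1)\|V^\top v\|^2\le(\chi-1)\,v^\top(I-D)v.
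$$
Adding $v^\top(I-D)v$ to both sides proves the claim. ∎

### C.2. The Posterior Precision

For any model and any rank-$\kappa$ filter, define the random matrices
$$
J_0=I,\qquad J_w=M_w^{-\top}J_{w-1}M_w^{-1}+\Pi_w. \tag{C.1}
$$
They lie between the solutions of (C.1) with all $\Pi_k=0$ and with all $\Pi_k=I$. Hence $\|J_w\|$ and $\|J_w^{-1}\|$ have deterministic bounds that depend only on $w$ and the norms $\|M_k^{\pm1}\|$, $k\le w$.

**Lemma C.2 (Bayes bound and burn-in).**

(i) For a fixed model, $\mathbb E[e_we_w^\top]\succeq\mathbb E[J_w^{-1}]$.

(ii) Let $n>2h$. Extend any finite model sequence by the matrices $e^{h/n}I$. After a deterministic number of such windows, $\operatorname{tr}J_w\le2n/\theta$ for every realization.

*Proof.* Condition on the seed and on $y_1,\dots,y_w$. Each $\Pi_k$ is determined by the seed and the earlier data, so the likelihood of $x_0$ is proportional to
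$$
\prod_{k\le w}\exp\Bigl(-\tfrac12\|y_k-\Pi_kM_k\cdots M_1x_0\|^2\Bigr).
$$
The conditional law of $x_w$ is therefore Gaussian with precision $J_w$. Since $\hat x_w$ is determined by the conditioning, (i) follows.

In the added windows, $\operatorname{tr}J_w\le e^{-2h/n}\operatorname{tr}J_{w-1}+\kappa$. The fixed point of this contraction satisfies
$$
\frac{\kappa}{1-e^{-2h/n}}\le\kappa+\frac n\theta<\frac{2n}\theta,
$$
which proves (ii). ∎

**Lemma C.3 (Information gained about an expanding subspace).** Suppose $M_{w+1}=\dots=M_{w+t}=M$, where $M$ is symmetric and acts as $aI$ on a subspace $S$, with $a\ge1$. Then
$$
J_{w+t}^{-1}[S]=a^{2t}\bigl((J_w^{-1}[S])^{-1}+W\bigr)^{-1},\qquad W\succeq0,\qquad \operatorname{rank}W\le\kappa t.
$$
If $M$ also acts as $\varepsilon I$ on $S^\perp$, with $0<\varepsilon\le1$, then
$$
\operatorname{tr}W\le\kappa t\bigl(a^{2t}+\varepsilon^2(\operatorname{cond}J_w)^2\bigr).
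$$

*Proof.* Iterating (C.1) gives $J_{w+t}=M^{-t}(J_w+Q)M^{-t}$ with $Q=\sum_{i=1}^tM^i\Pi_{w+i}M^i$. The identity thus holds with
$$
W=\bigl((J_w+Q)^{-1}[S]\bigr)^{-1}-\bigl(J_w^{-1}[S]\bigr)^{-1}.
$$
For $X\succ0$ and $v\in S$, the Schur complement formula reads
$$
v^\top(X^{-1}[S])^{-1}v=\min_{q\in S^\perp}(v+q)^\top X(v+q).
$$
For $X=J_w$, the minimizer is $q=Zv$, where $Z=-X_{\perp\perp}^{-1}X_{\perp S}$ in block notation. In particular, $\|Z\|\le\operatorname{cond}J_w$. Using the same $q$ as a trial vector for $J_w+Q$ gives
$$
0\le v^\top Wv\le\sum_{i=1}^t\|\Pi_{w+i}M^i(v+Zv)\|^2.
$$
Each summand is a quadratic form of rank at most $\kappa$, which proves the rank bound. Under the additional hypothesis, its norm is at most $a^{2i}+\varepsilon^{2i}\|Z\|^2$, which proves the trace bound. ∎

## Appendix D. Lower Bounds

### D.1. A Cascade of Nested Subspaces

Fix $\beta,\rho,\delta\in(0,1)$ and $\zeta$ with $\sqrt\rho<\zeta<\sqrt{1-\beta}$. Put
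$$
\Delta=\zeta-\sqrt\rho,\qquad
j_\ast=\frac{300+4(\kappa+h)(T+1)}{\delta\beta\Delta^4},
$$
$$
\Psi(c)=\frac{e^{\theta\beta}c}{\chi(\tau(c),\beta,\zeta)},\qquad \tau(c)=\beta\,\varphi(e^{\theta\beta}c).
$$

**Proposition D.1 (Cascade bound).** Suppose that positive numbers $c_0,\dots,c_K$ satisfy $c_0\le\theta/24$ and $c_{m+1}\le e^{-\delta}\Psi(c_m)$. If $n\ge192\,j_\ast\rho^{-K}$, then
$$
\mathcal E_n\ge(1-\delta)c_K.
$$
If the hypothesis holds with $\tau(c)$ replaced by $\beta$, the conclusion holds for symmetric models with $M_w\succeq I$ and $\det M_w=e^h$.

*Proof.* Fix a filter. We show that any finite admissible model sequence has a finite admissible extension, ending at some window $w_K$, for which the error at window $w_K-T$ is at least $(1-\delta)c_K$. Matrices after $w_K$ cannot affect that error. Repeating the extension therefore yields one model on which the bound holds infinitely often.

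*Step 1: A random extension.* Append matrices $e^{h/n}I$ up to a window $w_0$ so late that $w_0-T$ lies in this burn-in and $\operatorname{tr}J_{w_0-T}\le2n/\theta$. Lemma C.2(ii) permits this because $n>2h$.

Set $j_0=\lfloor n/64\rfloor$ and $j_{m+1}=\lfloor\rho j_m\rfloor$. Since $1-\rho>\Delta$,
$$
j_K\ge\rho^Kj_0-\frac1{1-\rho}\ge3j_\ast-1-j_\ast\ge j_\ast.
$$
Draw subspaces $\mathbb R^n\supset S_0\supset\dots\supset S_K$, where $S_m$ has dimension $j_m$ and is uniform in its predecessor. They are independent of the seed, of $x_0$, and of the noise.

For $0\le m<K$, put
$$
a_m=e^{h/j_m},\qquad t_m=\lceil\beta j_m/\kappa\rceil-1,\qquad w_{m+1}=w_m+t_m.
$$
The definition of $j_\ast$ gives
$$
t_m>T,\qquad \kappa t_m<\beta j_m,\qquad \kappa T\le\frac{\Delta^2j_m}4,\qquad a_m^{2(t_m-T)}\ge e^{\theta\beta-\delta}. \tag{D.1}
$$
In windows $w_m+1,\dots,w_{m+1}$, let the model act as $a_mI$ on $S_m$ and as $\varepsilon_mI$ on $S_m^\perp$. Choose the nonrandom numbers $\varepsilon_m\in(0,1]$ successively so that, for every realization,
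$$
a_m^{2t_m}+\varepsilon_m^2(\operatorname{cond}J_{w_m})^2\le e^{\theta\beta}. \tag{D.2}
$$
This is possible because $a_m^{2t_m}<e^{\theta\beta}$ and the deterministic bound on $\operatorname{cond}J_{w_m}$ does not depend on the subspaces. All these matrices are admissible.

Let $\mathcal F_m$ be the $\sigma$-field generated by the seed, $x_0$, the noise, and $S_0,\dots,S_{m-1}$. The projectors and precisions up to window $w_m-T$ are $\mathcal F_m$-measurable. Given $\mathcal F_m$, the subspace $S_m$ is uniform in its predecessor. Define the events
$$
\Omega_m=\bigl\{J_{w_m-T}^{-1}[S_m]\succeq c_mI\bigr\}\in\mathcal F_{m+1}.
$$

*Step 2: The first subspace.* Let $D$ be the spectral projector of $J_{w_0-T}$ for eigenvalues above $8/\theta$. Its rank is at most $n/4$, and $J_{w_0-T}^{-1}\succeq(\theta/8)(I-D)$. Apply Lemma C.1, conditionally on $\mathcal F_0$, with $\xi=\sqrt n/16$ and with its three parameters equal to $1/4$. Since $\chi(\tfrac14,\tfrac14,\tfrac14)<3$,
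$$
\mathbb P(\Omega_0^c)\le2e^{-n/512}.
$$

*Step 3: One stage.* Work on $\Omega_m$. In the $T$ windows ending at $w_m$, the model is a fixed symmetric matrix that acts on $S_m$ as a scalar at least one. Lemma C.3 gives
$$
(J_{w_m}^{-1}[S_m])^{-1}\preceq c_m^{-1}I+W',\qquad W'\succeq0,\qquad \operatorname{rank}W'\le\kappa T.
$$
Apply the lemma again to the next $t_m-T$ windows. By (D.1) and (D.2),
$$
J_{w_{m+1}-T}^{-1}[S_m]\succeq e^{\theta\beta-\delta}\bigl(c_m^{-1}I+W'+W\bigr)^{-1}=e^{\theta\beta-\delta}c_m(I-D), \tag{D.3}
$$
where
$$
D=\varphi\bigl(c_m(W'+W)\bigr),\qquad \operatorname{rank}W\le\kappa(t_m-T),\qquad \operatorname{tr}W\le\beta j_me^{\theta\beta}.
$$
In particular, $0\preceq D\preceq I$ and $\operatorname{rank}D\le\beta j_m$.

We next bound $\operatorname{tr}D$. If $p=\operatorname{rank}W>0$, concavity of $\varphi$ and monotonicity of $p\mapsto p\,\varphi(x/p)$ give
$$
\operatorname{tr}\varphi(c_mW)\le p\,\varphi\bigl(c_m\operatorname{tr}W/p\bigr)\le\beta j_m\,\varphi(e^{\theta\beta}c_m)=\tau(c_m)j_m.
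$$
The resulting bound is trivial if $p=0$. The difference
$$
D-\varphi(c_mW)=(I+c_mW)^{-1}-(I+c_mW+c_mW')^{-1}
$$
has rank at most $\kappa T$ and norm at most one. With $\xi=\Delta\sqrt{j_m}/2$, it follows from (D.1) that
$$
\sqrt{\operatorname{tr}D}\le\sqrt{\tau(c_m)j_m}+\xi.
$$
Also, $\sqrt{j_{m+1}}+2\xi\le\zeta\sqrt{j_m}$. The matrix $D$ is $\mathcal F_{m+1}$-measurable, so Lemma C.1 applies conditionally inside $S_m$. Together with (D.3), it gives
$$
\mathbb P(\Omega_m\setminus\Omega_{m+1})\le2e^{-\Delta^2j_m/8}.
$$

*Step 4: Fixing the model.* The $j_m$ are distinct integers no smaller than $j_\ast$. Using $e^{-x}\le1/x$, and $1-e^{-x}\ge x/2$ for $0\le x\le1$, we obtain
$$
\mathbb P(\Omega_K^c)\le2e^{-n/512}+\frac{2e^{-\Delta^2j_\ast/8}}{1-e^{-\Delta^2/8}}
\le\frac{1024}n+\frac{256}{\Delta^4j_\ast}\le\delta.
$$
By Fubini's theorem, there is a realization of $S_0,\dots,S_K$ for which $\Omega_K$ has probability at least $1-\delta$ over the seed, the state, and the noise. Fix it. Lemma C.2(i) then gives
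$$
\mathbb E\,(v^\top e_{w_K-T})^2\ge(1-\delta)c_K
$$
for every unit vector $v\in S_K$, as required.

For the last assertion, take every $\varepsilon_m=1$. Condition (D.2) was used only to bound $\operatorname{tr}D$, and we replace that bound by $\operatorname{tr}D\le\operatorname{rank}D\le\beta j_m$. ∎

### D.2. The Three Regimes

For $0<x\le c$, the inequality $\log(1+y)\le y$ gives
$$
\log\frac{\Psi(x)}x\ge g:=\theta\beta-\left(\frac{\sqrt{\beta\varphi(e^{\theta\beta}c)}+\zeta}{\sqrt{1-\beta}-\zeta}\right)^2.
$$
If $g>0$ and $\delta\le g/2$, Proposition D.1 applies to $c_m=\min\{c,\,e^{gm/2}\theta/24\}$. Hence
$$
\mathcal E_n\ge(1-\delta)c\quad\text{whenever}\quad n\ge192\,j_\ast\rho^{-K},\quad K=\Bigl\lceil\frac2g\log^+\frac{24c}\theta\Bigr\rceil. \tag{D.4}
$$

*Proof of the lower bound in Theorem 4.1(i).* Fix $0<c<2h/(\kappa-2h)=\theta/(1-\theta)$, so that $\varphi(c)<\theta$. Take $\zeta=\beta$ and $\rho=\beta^2/4$. As $\beta\downarrow0$,
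$$
g=\beta\bigl(\theta-\varphi(c)\bigr)+O(\beta^{3/2}).
$$
Fix $\beta$ so small that $g>0$. By (D.4), $\liminf_n\mathcal E_n\ge(1-\delta)c$ for all small $\delta$. Letting $\delta\downarrow0$ and then increasing $c$ gives $\liminf_n\mathcal E_n\ge2h/(\kappa-2h)$.

For the second term in $c_\ast(h)$, take $M_w=\operatorname{diag}(e^h,1,\dots,1)$. Then
$$
(J_w)_{11}\le e^{-2h}(J_{w-1})_{11}+1,\qquad (J_w^{-1})_{11}\ge1/(J_w)_{11}.
$$
Lemma C.2(i) gives $\mathcal E_n\ge1-e^{-2h}$. ∎

*Proof of the lower bound in Theorem 4.1(ii).* Here $\theta=1$. For $c\ge2$, take
$$
\beta=\frac1{36c},\qquad \zeta=\beta^{3/2},\qquad \rho=\frac{\beta^3}4,\qquad \delta=\beta^2.
$$
Then $\varphi(e^\beta c)\le\varphi(2c)\le1-12\beta$. The fraction in the definition of $g$ is therefore at most
$$
\sqrt\beta\,\frac{1-5\beta}{1-2\beta}\le\sqrt\beta\,(1-3\beta),
$$
so $g\ge3\beta^2\ge2\delta$. Moreover, $K=O(c^2\log c)$ and $j_\ast=O(c^9)$. By (D.4), $\mathcal E_n\ge c/2$ whenever $\log n\ge C_1c^2\log^2c$, for some constant $C_1\ge1$. For large $n$, the choice
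$$
c=\frac{\sqrt{\log n}}{\sqrt{C_1}\,\log\log n}
$$
satisfies this condition. ∎

*Proof of the lower bound in Theorem 4.1(iii).* As $\zeta\downarrow0$, the numerator in the definition of $\gamma(\theta)$ tends to $\theta\beta+\log(1-\beta)$. At $\beta=1-1/\theta$, this equals $\theta-1-\log\theta>0$. Thus $\gamma(\theta)>0$.

Fix $\beta$ and $\zeta$ with $g_0:=\theta\beta-\log\chi(\beta,\beta,\zeta)>0$, and take $\rho<\zeta^2$ and $\delta<\min\{1,g_0\}$. Apply the last assertion of Proposition D.1 with
$$
c_m=\frac\theta{24}e^{(g_0-\delta)m},\qquad K=\Bigl\lfloor\frac{\log(n/(192j_\ast))}{\log(1/\rho)}\Bigr\rfloor.
$$
It gives
$$
\liminf_{n\to\infty}\frac{\log\mathcal E_n}{\log n}\ge\frac{g_0-\delta}{\log(1/\rho)}.
$$
Let $\delta\downarrow0$ and $\rho\uparrow\zeta^2$, and take the supremum over $\beta$ and $\zeta$.

Finally, $2\log(1/\zeta)>-\log(1-\beta)>\beta$ implies $\gamma(\theta)\le\theta$. For fixed $\beta$ and $\zeta$,
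$$
\liminf_{\theta\to\infty}\frac{\gamma(\theta)}\theta\ge\frac\beta{2\log(1/\zeta)}.
$$
The right side tends to one as $\zeta\uparrow\sqrt{1-\beta}$ and then $\beta\downarrow0$. ∎

### D.3. Deterministic Directions

*Proof of the lower bound in Theorem 4.2.* The matrices $\Pi_w$ and $J_w$ are now determined by $M_1,\dots,M_w$. Extend any finite model sequence as in Lemma C.2(ii), so that more than $n/2$ eigenvalues of $J_w$ are at most $4/\theta$. Let $m=\lfloor(n/2-1)/\kappa\rfloor$, and choose a subspace $S_m$ of dimension $1+m\kappa$ with $J_w[S_m]\preceq(4/\theta)I$.

For $i=m,\dots,1$, let the next matrix act as $e^{h/(1+i\kappa)}I$ on $S_i$ and as the identity on $S_i^\perp$. This determines the next projector $\Pi$. Choose $S_{i-1}\subset S_i\cap\ker\Pi$ of dimension $1+(i-1)\kappa$. By (C.1), this window multiplies the quadratic form of the precision on $S_{i-1}$ by $e^{-2h/(1+i\kappa)}$.

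At the end, a unit vector $v\in S_0$ and the final precision $J$ satisfy
$$
v^\top J^{-1}v\ge\frac1{v^\top Jv}\ge\frac\theta4\exp\Bigl(\sum_{i=1}^m\frac{2h}{1+i\kappa}\Bigr)
\ge\frac\theta4\Bigl(\frac{m+2}2\Bigr)^\theta\ge\frac\theta4\Bigl(\frac n{4\kappa}\Bigr)^\theta.
$$
Repeat the construction indefinitely and apply Lemma C.2(i). ∎
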